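\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\St}{\mathbb S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\fm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mat}{Mat}

\title{Attainable spectra and whole-spectrum backward errors\\ of rational matrix polynomials with symmetry structures}
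\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which spectra an $n\times n$ rational matrix polynomial $\sum_{i=0}^d z^iA_i+\sum_{j=1}^k w_j(z)E_j$, $d,k\ge1$, can have when the matrices vary and the weights $w_j$ are fixed. The $m=d+k+1$ scalar functions, assumed linearly independent, parametrize a projective curve of some degree $D$ and arithmetic genus $g$. We prove that for $n\ge D-m+2$ the characteristic polynomials form a linear space of codimension $g$. For such $n$, every list of $nD$ eigenvalues has a finite backward error if and only if the curve is smooth. The bound on $n$ is sharp for $m\ge4$. The result strengthens the normality theorem of Gruson, Lazarsfeld and Peskine, replacing a sum of products by a single determinant. We then treat ten symmetry structures. For a generic structured problem of size $n\ge4(D-m+3)$, with $n$ even in the skew-symmetric case, a nearby list with the right symmetry either is unattainable or has a structured backward error at most proportional to its distance from the spectrum. For the five Hermitian-type structures, $n\ge D-m+2$ suffices.
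\end{abstract}

\section{Introduction}

This paper concerns the \emph{rational eigenvalue problem} $G(z)x=0$ for an $n\times n$ \emph{rational matrix polynomial} (RMP)
\begin{equation}\label{rmp}
G(z)=\sum_{i=0}^d z^iA_i+\sum_{j=1}^k w_j(z)E_j,\qquad w_j=\frac{s_j}{q_j},
\end{equation}
where $s_j$ and $q_j$ are coprime scalar polynomials. Prajapati and Sharma~\cite{PS22} studied how much the matrices in~\eqref{rmp} must change, with the weights $w_j$ and a symmetry structure preserved, for one given number to become an eigenvalue. A dense eigensolver returns all the eigenvalues, and one would like to say that they belong to a single nearby problem of the same form. Two examples show that such a problem need not exist at any distance.

\begin{example}\label{ex:lorentz}
Lorentz models of dispersive media lead to RMPs such as
\[
G(z)=A_0+zA_1+z^2A_2+\frac{z^2}{(z-a)(z-b)}E,\qquad a\ne b,\quad ab\neq0 .
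\]
Let $A_2$ and $E$ be nonsingular. Evaluating $\det\big((z-a)(z-b)G(z)\big)$ at $a$ and at $b$ gives
\[
\prod_{i=1}^{4n}\frac{a-\lambda_i}{b-\lambda_i}=\Big(\frac ab\Big)^{2n}
\]
for the eigenvalues $\lambda_i$. No change of the matrices affects this identity, whereas rounding the eigenvalues will in general violate it.
\end{example}

\begin{example}\label{ex:pal}
The $*$-palindromic test problem in~\cite[Section~7]{PS22} is $G(z)=A+zA^*+\frac{z^2}{z^3+1}E$ with $n=3$. Write $\det\big((z^3+1)G(z)\big)=\sum_{i=0}^{12}\gamma_iz^i$. Then
\begin{equation}\label{palid}
\gamma_1-\gamma_4+\gamma_7-\gamma_{10}=\gamma_2-\gamma_5+\gamma_8-\gamma_{11}=2\gamma_0-\gamma_3+\gamma_9-2\gamma_{12}=0,
\end{equation}
because these relations hold for each product of three factors taken from $z^3+1$, $z^4+z$ and $z^2$.
\end{example}

A backward error analysis of the whole spectrum therefore requires a complete list of such identities. One must also know whether a symmetry structure creates further ones. We answer both questions when $n$ exceeds an explicit bound that depends only on the scalar functions.

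The $m=d+k+1$ functions $1,z,\dots,z^d,w_1,\dots,w_k$, with $d,k\ge1$, are assumed linearly independent. They parametrize a curve $C\subset\PP^{m-1}$ of degree $D$ and arithmetic genus $g$, where $g=0$ exactly when $C$ is smooth. In~\eqref{nu} we attach to $C$ an integer $\nu\le D-m+2$. Our results are as follows.
\begin{enumerate}
\item For $n\ge\nu$, the characteristic polynomials of the RMPs~\eqref{rmp} form a \emph{linear space}. It is cut out by exactly $g$ linear conditions, which come from the singular points of $C$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item Consider a structure in Table~\ref{tab}, a size in the range shown there, and a generic $G$ with that structure. Every nearby list that has the right symmetry and satisfies those linear conditions has structured backward error at most a constant times its distance from the spectrum of $G$. All other symmetric lists are unattainable (Theorems~\ref{thm:T}, \ref{thm:skew} and~\ref{thm:herm}). In the skew-symmetric case the conditions apply to the Pfaffian.
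\item The paper~\cite{PS22} ends by proposing to perturb the weights too. For a class of weights that includes Example~\ref{ex:lorentz}, this removes the obstruction. For a single weight with many poles it does not (Theorems~\ref{thm:pos} and~\ref{thm:neg}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
\textbf{Structure} & $(\tau w)(z)$ & \textbf{Sizes covered}\\ \hline
symmetric & $w(z)$ & $n\ge4\nu+4$\\
T-even, T-odd & $w(-z)$,\quad $-w(-z)$ & $n\ge4\nu+4$\\
T-palindromic & $z^dw(1/z)$ & $n\ge4\nu+4$\\
skew-symmetric & $-w(z)$ & $n\ge2\nu$, $n$ even\\ \hline
Hermitian, skew-Hermitian & $\bar w(z)$,\quad $-\bar w(z)$ & $n\ge\nu$\\
$*$-even, $*$-odd & $\bar w(-z)$,\quad $-\bar w(-z)$ & $n\ge\nu$\\
$*$-palindromic & $z^d\bar w(1/z)$ & $n\ge\nu$\\ \hline
\end{tabular}
\caption{The RMP $G$ has the structure if $(\tau G)^T=G$, with $\tau$ applied entrywise. Here $\bar w(z)=\overline{w(\bar z)}$, and the weights are required to satisfy $\tau w_j=\pm w_j$.}
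\label{tab}
\end{table}

Structured backward errors of one eigenvalue were obtained for matrix polynomials by Bora, Karow, Mehl and Sharma~\cite{BKMS14,BKMS15}, and for RMPs in~\cite{PS22}. Later work treats Rosenbrock system matrices~\cite{PS24} and structured condition numbers~\cite{KPS25}. Gnazzo and Robol~\cite{GR24} give formulas and bounds for the joint backward error of several eigenpairs when the scalar functions are fixed. Analyses of the whole spectrum exist for structured matrix polynomials~\cite{DPV}, and for rational matrices whose state-space realization may be perturbed~\cite{DQV}. Perturbations of the latter kind do not preserve the form~\eqref{rmp}.

The closest earlier results belong to algebraic geometry. Gruson, Lazarsfeld and Peskine~\cite{GLP} proved that for $n\ge D-m+2$ every section of $\cO_C(n)$ is a \emph{sum of products} of $n$ linear forms. L'vovsky~\cite{Lv} refined the bound for rational curves. We show that one $n\times n$ \emph{determinant} suffices, in the same range of $n$. For plane curves this follows from Dickson's theorem that every ternary form is a determinant of linear forms~\cite{Di,Be}. In four or more variables a general form of degree at least four is not such a determinant, and to our knowledge the result is new.

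Two ideas in the proof are borrowed. The kernel bundle, its filtration and the matrix of linear syzygies of an auxiliary line bundle come from~\cite{GLP}; see also~\cite{La}. Linearizing at a point where the characteristic polynomial vanishes identically is the method of dependent compensators in pole placement~\cite{Wa,RSW}.

Section~\ref{sec:pre} sets up the problem and reduces the backward error bound to a rank condition. Section~\ref{sec:un} treats arbitrary coefficient matrices. Sections~\ref{sec:T} and~\ref{sec:H} treat the structures defined by the transpose and by the conjugate transpose. Section~\ref{sec:w} compares fixed and perturbed weights.

\paragraph{Notation} The space of complex polynomials of degree at most $t$ is $\cP_t$. We view its elements as binary forms, so that a nonzero element has $t$ zeros on $\PP^1=\C\cup\{\infty\}$. The span of the entries of a matrix or vector $X$ is $\langle X\rangle$. For spaces $U,W$ of polynomials or sections, $UW$ is the span of all products and $U^n$ is the $n$-fold product. We write $\Mat_n(U)$ for the $n\times n$ matrices with entries in $U$, $\adj$ for the adjugate, and $\one$ for a vector of ones. Tensor products of line bundles are written multiplicatively. \emph{Generic} means outside a proper algebraic subset, which is real algebraic if the ambient space is real.

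\section{Preliminaries}\label{sec:pre}

Throughout, $d,k\ge1$ and the $m=d+k+1$ functions $1,z,\dots,z^d,w_1,\dots,w_k$ are linearly independent. Let $q$ be the monic least common multiple of $q_1,\dots,q_k$, and put
\[
V=\operatorname{span}\{q,qz,\dots,qz^d,qw_1,\dots,qw_k\},\qquad D=\max_{v\in V}\deg v .
\]
Then $V\subseteq\cP_D$ has no common zero on $\PP^1$. The map $G\mapsto qG$ identifies the RMPs~\eqref{rmp} with $\Mat_n(V)$.

We call $\det(qG)\in\cP_{nD}$ the \emph{characteristic polynomial} of $G$. If it is nonzero, then $G$ is \emph{regular}, and its $nD$ zeros form the \emph{spectrum} $\Lambda(G)$. The finite points of $\Lambda(G)$ with $q\ne0$ are the eigenvalues in the sense of~\cite{PS22}. For generic coefficient matrices there are no other points in $\Lambda(G)$.

A \emph{list} $\Lambda$ is a multiset of $nD$ points of $\PP^1$. We write $p_\Lambda\in\cP_{nD}$ for a polynomial with these zeros; it is unique up to scaling. The distance $\dist(\Lambda,\Lambda')$ is the largest chordal distance between paired points, minimized over all pairings.

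\begin{definition}
Let $\St$ be the space of all RMPs~\eqref{rmp}, or of those with one of the structures in Table~\ref{tab}. For $G\in\St$, the \emph{backward error of the list} $\Lambda$ is
\[
\eta^{\St}(G,\Lambda)=\inf\big\{\|\Delta G\|:\ \Delta G\in\St,\ G-\Delta G\text{ is regular},\ \Lambda(G-\Delta G)=\Lambda\big\},
\]
with $\inf\emptyset=\infty$. We omit $\St$ when there is no structure.
\end{definition}

Here $\|\Delta G\|^2=\sum_i\|\Delta A_i\|_2^2+\sum_j\|\Delta E_j\|_2^2$, as in~\cite{PS22}. Our results do not depend on this choice of norm.

\subsection{The weight curve}

A basis of $V$ defines a map $f:\PP^1\to\PP^{m-1}$. Its image $C$ is the \emph{weight curve}. Since $z=qz/q$ is a ratio of coordinates, $f$ is an isomorphism away from $\infty$ and the zeros of $q$. Thus $C$ is an integral curve of degree $D$ that lies in no hyperplane, and $f$ is its normalization. Its arithmetic genus is $g=\operatorname{length}(f_*\cO_{\PP^1}/\cO_C)$, which vanishes exactly when $C$ is smooth.

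Put $L=\cO_C(1)$ and $R_n=H^0(C,L^n)$. Concretely, $R_n$ consists of the $p\in\cP_{nD}$ such that at each singular point $c$ the function $p/\ell^n$ lies in the local ring $\cO_{C,c}$, where $\ell\in V$ is any element with $\ell(c)\neq0$. For all $n$ we have
\begin{equation}\label{incl}
\{\det F:F\in\Mat_n(V)\}\subseteq V^n\subseteq R_n\subseteq\cP_{nD}.
\end{equation}

Let $M$ be the kernel of the evaluation map $V\otimes\cO_C\to L$. If $C\cong\PP^1$, then $M\cong\bigoplus_{i=1}^{m-1}\cO_{\PP^1}(-\mu_i)$ with $\mu_1\ge\dots\ge\mu_{m-1}\ge1$ and $\sum\mu_i=D$. The $\mu_i$ are the right minimal indices of a row vector formed from a basis of $V$. We define
\begin{equation}\label{nu}
\nu=\begin{cases}\mu_1+\mu_2-1&\text{if }C\cong\PP^1,\\ D-m+2&\text{otherwise.}\end{cases}
\end{equation}
In both cases $1\le\nu\le D-m+2$.

\subsection{Structures and a rank condition}

Each $\tau$ in Table~\ref{tab} has the form $\tau w=\rho\cdot(w^\circ\circ\phi)$. Here $\rho\in\{\pm1,z^d\}$, $\phi(z)\in\{z,-z,1/z\}$, and $w^\circ$ is $w$ or $\bar w$. For $p\in\cP_{nD}$ set
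\[
\sigma p=u^n\cdot(p^\circ\circ\phi),\qquad u=\rho\,q/(q^\circ\circ\phi).
\]
On $V$ this reads $\sigma(qw)=q\,\tau w$, so $\sigma V=V$. As $V$ has no common zero, $u$ is a constant if $\phi(z)=\pm z$, and a constant multiple of $z^D$ if $\phi(z)=1/z$. Hence $\sigma$ is a linear or antilinear involution of each $\cP_{nD}$, compatible with products.

Write $F^\star=(\sigma F)^T$. Then $G$ is structured if and only if $F=qG$ satisfies $F^\star=F$, and in that case $\sigma\det F=\det F$. We call a list $\Lambda$ \emph{admissible} if $p_\Lambda$ can be scaled so that $\sigma p_\Lambda=p_\Lambda$. For the Hermitian structure, for instance, this means that $\Lambda$ is closed under conjugation. When there is no structure, every list is admissible.

\begin{definition}\label{def:dich}
A regular $G\in\St$ \emph{satisfies the dichotomy} if there are $\kappa,\delta_0>0$ such that, for every admissible list $\Lambda$ with $\dist(\Lambda,\Lambda(G))\le\delta_0$,
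\[
\begin{aligned}
&\eta(G,\Lambda)\le\eta^{\St}(G,\Lambda)\le\kappa\,\dist(\Lambda,\Lambda(G))&&\text{if }p_\Lambda\in R_n,\\
&\eta(G,\Lambda)=\eta^{\St}(G,\Lambda)=\infty&&\text{if }p_\Lambda\notin R_n.
\end{aligned}
\]
\end{definition}

The second line holds for all lists by~\eqref{incl}. To prove the first we use the differential of $\det:\Mat_n(V)\to R_n$ at $F$. It is $\Delta\mapsto\tr(\adj(F)\Delta)$, and its image is
\[
T(F)=V\langle\adj F\rangle .
\]
We call $F$ \emph{full} if $T(F)=R_n$. Fullness is a Zariski open condition. It is preserved when $F$ is multiplied on either side by a constant invertible matrix.

\begin{lemma}\label{lem:local}
Suppose that $qG_0$ is full for some $G_0\in\St$. Then a generic $G\in\St$ is regular and satisfies the dichotomy.
\end{lemma}

\begin{proof}
We treat the structured case; without structure, omit the averaging steps. By fullness $R_n=V^n$, so $\sigma$ preserves $R_n$. Let $R_n^\sigma$ be its fixed space.

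Let $F=qG$ be structured and full, and let $p\in R_n^\sigma$. Choose $\Delta$ with $\tr(\adj(F)\Delta)=p$. Applying $\sigma$ gives $\tr(\adj(F)\Delta^\star)=p$, so the structured matrix $(\Delta+\Delta^\star)/2$ is also mapped to $p$. Thus $G\mapsto\det(qG)$ is a submersion from $\St$ to $R_n^\sigma$ at every full point. In particular it is not identically zero, and a generic $G\in\St$ is both regular and full. Fix such a $G$. By the implicit function theorem, the map has a Lipschitz right inverse near $\det F$ that sends $\det F$ to $G$.

Let $\Lambda$ be admissible with $p_\Lambda\in R_n$, and let $\delta=\dist(\Lambda,\Lambda(G))$ be small. Write $\det F=\gamma\prod_i(\beta_iz-\alpha_i)$ with unit vectors $(\alpha_i,\beta_i)$. Moving each of these vectors by $O(\delta)$ gives a scaling of $p_\Lambda$ with $\|p_\Lambda-\det F\|=O(\delta)$. By admissibility $\sigma p_\Lambda$ is a multiple of $p_\Lambda$. Hence $(p_\Lambda+\sigma p_\Lambda)/2$ is a multiple of $p_\Lambda$ that lies in $R_n^\sigma$ and is within $O(\delta)$ of $\det F$. It is therefore nonzero, and the right inverse gives the required perturbation.
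\end{proof}

\subsection{Facts about curves}

We recall four standard facts. They hold for every integral curve $C\subset\PP^{m-1}$ over $\C$, $m\ge3$, that lies in no hyperplane, with $V$ its space of linear forms; see~\cite{Ha}, \cite[Chapter~9]{BLR} and~\cite[Chapter~III]{ACGH}.
\begin{enumerate}
\item[(C1)] If $\cF\to\cF'$ is a map of coherent sheaves whose cokernel has finite support, and $H^1(\cF)=0$, then $H^1(\cF')=0$.
\item[(C2)] The line bundles of degree $e$ have Euler characteristic $\chi=e+1-g$ and form an irreducible variety of dimension $g$. Those with a nonzero section form a subset of dimension at most $e$, which is empty if $e<0$. Indeed, the scheme of effective Cartier divisors has the $e$-dimensional tangent space $H^0(\cO_Z(Z))$ at $Z$.
\item[(C3)] Let $\cF$ be torsion-free of rank one and let $a\in C$ be generic. Then $h^0(\cF(-a))=\max\{0,h^0(\cF)-1\}$ and, by duality, $h^1(\cF(a))=\max\{0,h^1(\cF)-1\}$. Consequently $H^1(\cF\otimes N)=0$ for a generic line bundle $N$ of any degree for which $\chi(\cF\otimes N)\ge0$. To see this, add generic points to a very negative bundle and use semicontinuity.
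\item[(C4)] (General position.) For generic $a_1,\dots,a_{m-2}\in C$, the elements of $V$ that vanish at all $a_i$ form a two-dimensional space, and this space generates $L(-\sum a_i)$.
\end{enumerate}

\section{Arbitrary coefficient matrices}\label{sec:un}

Up to Theorem~\ref{thm:main}, $C\subset\PP^{m-1}$ may be any integral curve of degree $D$ that lies in no hyperplane, with $m\geq3$. It need not be rational. The symbols $V,L,M,R_n,\nu$ keep their meaning, and $g$ is the arithmetic genus.

Our aim is to find a full matrix whose determinant vanishes on $C$. The determinants then fill a neighbourhood of $0$ in $R_n$, and by scaling they fill $R_n$.

For a subspace $U\subseteq V$ let $M_U$ be the kernel of $U\otimes\cO_C\to L$. For $c\in C$ let $V_c$ be the hyperplane of forms vanishing at $c$, and write $M_c=M_{V_c}$. The space $V_c$ generates $\fm_cL$, where $\fm_c$ is the ideal sheaf of $c$. The snake lemma therefore gives an exact sequence
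\begin{equation}\label{seq}
0\longrightarrow M_c\longrightarrow M\longrightarrow\fm_c\longrightarrow0,
\end{equation}
in which $M\to\fm_c$ is induced by evaluation at $c$ on the factor $V$ of $V\otimes\cO_C$. We call a line bundle $N$ on $C$ \emph{good} if
\[
H^1(M\otimes N)=0\qquad\text{and}\qquad H^1(M_c\otimes N)=0\quad\text{for all }c\in C .
\]

\begin{lemma}\label{lem:F0}
Let $N$ be good, let $n=h^0(N)$, and let $x$ be a column whose entries are a basis of $H^0(N)$. Then
\[
H^1(N)=0,\qquad H^1(L^n)=0,\qquad V\langle x\rangle=H^0(LN).
\]
Moreover, there is a full $F_0\in\Mat_n(V)$ with $\det F_0=0$ in $R_n$ and $\adj F_0=xy^T$, where $y$ is a nowhere vanishing column of sections of $L^{n-1}N^{-1}$.
\end{lemma}

\begin{proof}
By~\eqref{seq} and (C1), $H^1(\fm_cN)=0$ for every $c$. Hence $H^1(N)=0$ and $x$ vanishes nowhere. The vanishing of $H^1(M\otimes N)$ shows that $V\otimes H^0(N)\to H^0(LN)$ is onto. Its kernel $H^0(M\otimes N)$ is the space
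\[
K=\Big\{\xi=(\xi_1,\dots,\xi_n):\ \xi_i\in V,\ \sum_i\xi_ix_i=0\Big\}.
\]

Fix $c\in C$. The map $K\to H^0(\fm_cN)$ induced by~\eqref{seq} is $\xi\mapsto\sum_i\xi_i(c)x_i$. It is onto because $H^1(M_c\otimes N)=0$. This says that the values $\xi(c)$, $\xi\in K$, fill the $(n-1)$-dimensional space of rows that annihilate $x(c)$.

Take $n$ elements of $K$ as the rows of $F_0$. The rank deficient $n\times(n-1)$ matrices have codimension two. So for each $c$ the choices with $\operatorname{rank}F_0(c)<n-1$ have codimension two in $K^{\oplus n}$; there are none if $n=1$. As $\dim C=1$, a generic choice has rank $n-1$ at every point of $C$, and of course $F_0x=0$.

For such a choice, $\det F_0=0$, and $\adj F_0$ has rank one everywhere, with columns proportional to $x$. Thus $\adj F_0=xy^T$ with $y$ as stated, and $y^TF_0=0$. The complex of vector bundles
\[
0\longrightarrow\cO_C\xrightarrow{\ x\ }N^{\oplus n}\xrightarrow{\ F_0\ }(LN)^{\oplus n}\xrightarrow{\ y^T\ }L^n\longrightarrow0
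\]
is exact on every fibre, hence exact. The kernel of $y^T$ is a quotient of $N^{\oplus n}$, so its $H^1$ vanishes. Therefore $y^T$ is onto on global sections, and
\[
T(F_0)=V\langle x\rangle\langle y\rangle=H^0(LN)\langle y\rangle=R_n .
\]
Finally, (C1) gives first $H^1(LN)=0$ and then $H^1(L^n)=0$.
\end{proof}

\begin{lemma}\label{lem:good}
For every $n\ge\nu+1$ there is a good line bundle with $h^0(N)=n$. The same holds for $n=\nu$ if $C\cong\PP^1$ or $m\ge4$.
\end{lemma}

\begin{proof}
If $N$ is good and $a$ is a smooth point, then $N(a)$ is good by (C1). A good bundle has $h^0=\chi$ by Lemma~\ref{lem:F0}. So it suffices to find a good $N$ with the smallest asserted value of $\chi(N)$.

At a smooth point $c$ the sheaf $\fm_c=\cO_C(-c)$ is a line bundle, and~\eqref{seq} yields a surjection $\wedge^2M\to M_c(-c)$. Hence
\begin{equation}\label{wedge}
H^1\big(\wedge^2M\otimes N(c)\big)=0\quad\Longrightarrow\quad H^1(M_c\otimes N)=0\qquad(c\text{ smooth}).
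\end{equation}

\emph{Case 1: $C\cong\PP^1$.} Take $N=\cO_{\PP^1}(\nu-1)$. The summands of $M\otimes N$ have degree at least $\mu_2-2\ge-1$. Those of $\wedge^2M\otimes N(c)$ have degree at least $\nu-\mu_1-\mu_2=-1$. So $N$ is good.

\smallskip
For the other cases we need a filtration. Let $U$ be $V$ or $V_c$, and let $t=\dim U$. Build a flag $U=U_t\supset\dots\supset U_1$ by letting $U_{i-1}$ consist of the elements of $U_i$ that vanish at a generic point. Let $L_i\subseteq L$ be the subsheaf generated by $U_i$. Then $L_{i-1}\subsetneq L_i$, the sheaf $L_1$ has colength $D$ in $L$, and $M_{U_1}=0$. By the snake lemma, $M_{U_i}/M_{U_{i-1}}$ is an ideal sheaf whose colength is the length of $L_i/L_{i-1}$.

For $U=V$ these are $m-1$ positive integers with sum $D$. For $U=V_c$ they are $m-2$ positive integers with sum $D-1$. In either case each is at most $D-m+2$. By (C3),
\begin{equation}\label{fixedU}
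H^1(M_U\otimes N)=0\quad\text{for fixed $U$ and generic $N$ with }\chi(N)\ge D-m+2 .
\end{equation}
The remaining difficulty is to treat all $c$ with one $N$.

\smallskip
\emph{Case 2: $C\not\cong\PP^1$ and $m=3$.} Take $N$ generic with $\chi(N)=\nu+1=D$. Then $H^1(M\otimes N)=0$ by~\eqref{fixedU}, and $H^1(NL^{-1})=0$ by (C3). For every $c$, the Koszul relation between two basis elements of $V_c$ is an injection of $L^{-1}$ into the rank one sheaf $M_c$. By (C1), $N$ is good.

\smallskip
\emph{Case 3: $C\not\cong\PP^1$ and $m\ge4$.} Take $N$ generic with $\chi(N)=\nu=D-m+2$. By~\eqref{fixedU}, $H^1(M\otimes N)=0$, and $H^1(M_c\otimes N)=0$ at the finitely many singular points $c$. In particular $H^1(N)=0$.

For smooth $c$, the bundle $NL^{-1}(c)$ has degree $g+2-m\le g-2$. By (C2), the $N$ for which it has a nonzero section for some smooth $c$ form a set of dimension at most $g-1$. So our generic $N$ satisfies $h^0(NL^{-1}(c))=0$ for all smooth $c$. Equivalently,
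\begin{equation}\label{h1}
h^1\big(NL^{-1}(c)\big)=m-3\qquad\text{for all smooth }c .
\end{equation}

Fix this $N$ and a smooth point $c$, and then choose generic $a_1,\dots,a_{m-2}$. By (C4) and the snake lemma there is an exact sequence
\[
0\longrightarrow L^{-1}\Big(\sum_i a_i\Big)\longrightarrow M\longrightarrow\bigoplus_i\cO_C(-a_i)\longrightarrow0 .
\]
Hence $\wedge^2M\otimes N(c)$ has a filtration with quotients
\[
NL^{-1}\Big(c+\sum_{j\ne i}a_j\Big)\qquad\text{and}\qquad N(c-a_i-a_j)\quad(i<j).
\]
Those of the first kind arise from $NL^{-1}(c)$ by adding $m-3$ generic points, so their $H^1$ vanishes by~\eqref{h1} and (C3). For the second kind, $H^1(N(c))=0$ and $h^0(N(c))=\nu+1\ge2$. Removing two generic points lowers both $h^0$ and $\chi$ by two, so $H^1$ remains zero. Now~\eqref{wedge} shows that $N$ is good.
\end{proof}

These two lemmas lead to the main result.

\begin{theorem}\label{thm:main}
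Let $C\subset\PP^{m-1}$, $m\ge3$, be an integral complex curve of degree $D$ and arithmetic genus $g$ that lies in no hyperplane. Let $n\ge\nu$; in particular, $n\ge D-m+2$ suffices. Then every element of $R_n=H^0(C,\cO_C(n))$ is the determinant of an $n\times n$ matrix of linear forms. Moreover, $\dim R_n=nD+1-g$, and a generic matrix in $\Mat_n(V)$ is full.
\end{theorem}

\begin{proof}
Suppose that there is a good bundle with $h^0=n$, and take $F_0$ from Lemma~\ref{lem:F0}. The map $\det:\Mat_n(V)\to R_n$ is a submersion at $F_0$ with value $0$. So its image contains a neighbourhood of $0$. The image is closed under multiplication by scalars, and therefore equals $R_n$. Fullness is open, and $H^1(L^n)=0$ gives the dimension.

By Lemma~\ref{lem:good}, the only case left is $m=3$ and $n=D-1$. For a plane curve, every element of $R_n$ is the restriction of a ternary form of degree $n$, and $H^1(L^n)=0$ for $n\ge D-2$. Every complex ternary form of degree $n$ is an $n\times n$ determinant of linear forms~\cite{Di,Be}. Finally, a surjective polynomial map is a submersion at a generic point.
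\end{proof}

We return to the weight curve of~\eqref{rmp}.

\begin{corollary}\label{cor:main}
Let $G$ be an RMP~\eqref{rmp} of size $n\ge\nu$.
\begin{enumerate}
\item[\rm(i)] $\eta(G,\Lambda)<\infty$ if and only if $p_\Lambda\in R_n$. This amounts to $g$ independent linear conditions on $p_\Lambda$.
\item[\rm(ii)] Every list has a finite backward error if and only if the weight curve is smooth. Otherwise almost no list does.
\item[\rm(iii)] Any $nD-g$ points belong to the spectrum of one regular RMP with the same weights, and this number cannot be increased.
\item[\rm(iv)] For generic $G$, the dichotomy holds with arbitrary perturbations.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:main} and~\eqref{incl}. A space of polynomials of dimension $nD+1-g$ has a nonzero element vanishing at any $nD-g$ points, and none vanishing at $nD-g+1$ generic points. This gives (iii). Part (iv) follows from Lemma~\ref{lem:local}.
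\end{proof}

\begin{example}[Sharpness]\label{ex:sharp}
Let $k=2$, $w_1=z^{-e}$ and $w_2=z^{1-e}$ with $e\ge2$. Then $V$ is spanned by $1,z,z^e,\dots,z^{d+e}$, so $m=d+3$, $D=d+e$ and $D-m+2=e-1$. The curve is smooth, because $V$ contains $1,z,z^{D-1},z^D$. Hence $R_n=\cP_{nD}$. For $n\le e-2$, however, the coefficient of $z^{n+1}$ vanishes on all of $V^n$. Thus the bound $D-m+2$ cannot be lowered for any $m\ge4$ and $D\ge m-1$.
\end{example}

\begin{remark}
One could relax the definition of $\eta$ and ask only that the perturbed characteristic polynomial vanish on $\Lambda$. If $p_\Lambda\notin R_n$, that polynomial must then be zero. The relaxed backward error equals the distance from $G$ to the singular RMPs, however accurate the list is.
\end{remark}

\begin{remark}\label{rem:generic}
Genericity cannot be dropped from (iv). Let $F=qG$ be diagonal with simple eigenvalues. Then $\dim T(F)\le n(m-1)+1$, which is less than $\dim R_n$ when $n(D+1-m)>g$. Choose $p\in R_n\setminus T(F)$. The zeros of $\det F+tp$ are within $O(t)$ of $\Lambda(G)$. If their backward error were $O(t)$, a first-order expansion would give $p\in T(F)+\C\det F=T(F)$, a contradiction.
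\end{remark}

\section{Symmetric, skew-symmetric and other T-structures}\label{sec:T}

In this section $\sigma$ is linear. By Lemma~\ref{lem:local} we need one full structured matrix. We first build a full block triangular matrix with structured diagonal blocks, and then symmetrize it by a small perturbation.

Let $p\in R_t$ be nonzero, with zero scheme $Z(p)$. We say that a space $W$ of sections of a line bundle $B$ \emph{covers} $p$ if the restriction $W\to H^0(Z(p),B)$ is onto. This notion has the following properties.
\begin{enumerate}
\item[(a)] It is preserved when $W$ is multiplied by a section with no zero on $Z(p)$.
\item[(b)] If $W\subseteq R_{s+t}$ covers $p$ and contains $pR_s$, then $W=R_{s+t}$.
\item[(c)] If $H^1(BL^{-t})=0$, then $H^0(B)$ covers $p$.
\item[(d)] It is a Zariski open condition on $p\ne0$ and a spanning set of $W$, since the schemes $Z(p)$ form a finite flat family.
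\end{enumerate}
For a square matrix $P$ over $V$, put
\[
X_P=\langle\adj(P)\one\rangle,\qquad Y_P=\langle\one^T\adj P\rangle .
\]

\begin{lemma}\label{lem:link}
Let $r=\nu+1$ and $\ell\in V\setminus\{0\}$. For a generic pair $P,Q\in\Mat_r(V)$, the space $VX_P$ covers $\ell$, and $VX_PY_Q$ covers both $\det P$ and $\det Q$.
\end{lemma}

\begin{proof}
By (d) it suffices to find one example for each assertion. Take a good bundle $N$ with $h^0(N)=r$, and $F_0,x,y$ as in Lemma~\ref{lem:F0}. Since $y$ vanishes nowhere, we may multiply $F_0$ on the left by a generic constant matrix so that $\theta=y^T\one$ has no zero in common with $\ell$. Then
\[
VX_{F_0}=\theta\,H^0(LN).
\]
This space covers $\ell$ by (a) and (c), because $H^1(N)=0$.

Next let $Q=\diag(\ell_1,\dots,\ell_r)$, where the $\ell_i\in V$ have pairwise disjoint zero sets. The space $Y_Q$ is spanned by the products $\prod_{j\ne i}\ell_j$. We claim that
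\[
H^0(LN)\,Y_Q=H^0(L^rN).
\]
Indeed, $H^0(LN)$ covers $\ell_r$. So any section of $L^rN$ becomes divisible by $\ell_r$ after we subtract an element of $\ell_1\cdots\ell_{r-1}H^0(LN)$. Divide by $\ell_r$ and use induction on the number of factors.

It follows that $VX_{F_0}Y_Q=\theta H^0(L^rN)$. Choose $p\in R_r$ with no zero in common with $\theta$. By (a) and (c), $VX_{F_0}Y_Q$ covers $p$. As $F_0$ is full, there is an $F_1$ with $\tr(\adj(F_0)F_1)=p$. For $P_t=F_0+tF_1$ we have $t^{-1}\det P_t\to p$ and $\adj P_t\to\adj F_0$ as $t\to0$. By (d), $VX_{P_t}Y_Q$ covers $\det P_t$ for small $t\ne0$.

The assertion about $\det Q$ follows by transposition, since $X_PY_Q=X_{Q^T}Y_{P^T}$.
\end{proof}

\begin{theorem}\label{thm:T}
Let $\St$ be the space of symmetric, T-even, T-odd or T-palindromic RMPs~\eqref{rmp} of size $n\ge4\nu+4$. Then a generic $G\in\St$ satisfies the dichotomy of Definition~\ref{def:dich}.
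\end{theorem}

\begin{proof}
There is a nonzero $\ell\in V$ with $\sigma\ell=\ell$. For the four structures, in order, we can take $q$, $q$, $qz$ and $q(1+z^d)$. Choose $\ell'\in V$ with no zero in common with $\ell$. Let $r=\nu+1$, write $n=4r+t$, and let $P,Q\in\Mat_r(V)$ be generic.

\emph{Step 1: the triangular matrix.} Let $U$ be block upper bidiagonal with diagonal blocks
\[
P_1=P,\quad P_2=P^\star,\quad P_3=Q,\quad P_4=Q^\star,\quad P_5=\dots=P_{4+t}=[\ell].
\]
Its block $(i,i+1)$ is $v_i\one\one^T$, where $v_1=v_3=\ell$ and $v_i=\ell'$ otherwise. Put
\[
p_i=\det P_i,\qquad b_i=\one^T\adj(P_i)\one,\qquad X_i=X_{P_i},\qquad Y_i=Y_{P_i}.
\]
For an interval $I$ of block indices, let $U_I$ be the corresponding principal submatrix. By back substitution, for $i<j$ in $I$ the block $(i,j)$ of $\adj U_I$ is
\begin{equation}\label{adjblock}
\pm\prod_{l\in I\setminus[i,j]}p_l\ \prod_{i\le l<j}v_l\ \prod_{i<l<j}b_l\ \cdot\ \adj(P_i)\one\one^T\adj(P_j).
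\end{equation}

\emph{Step 2: consequences of genericity.} The matrix $Q$ is full by Theorem~\ref{thm:main}. Since $\star$ is a linear bijection, Lemma~\ref{lem:link} applies to each pair $(P_i,P_j)$ with $i\in\{1,2\}$ and $j\in\{3,4\}$. It also shows that $VX_4$ covers $\ell$. None of $p_1,\dots,p_4$ vanishes at any of the finitely many zeros of $\ell\ell'$.

Moreover, $p_i$ and $b_j$ have no common zero for $i,j\le4$. To see this, fix $c\in C$. As a polynomial in $(P,Q)$, the value $p_i(c)$ is irreducible of degree $r$, while $b_j(c)$ is nonzero of degree $r-1$. They vanish together in codimension two, and $c$ varies in dimension one.

\emph{Step 3: $U$ is full.} Suppose that $U_I$ is full and that $J=I\cup\{l\}$ is a larger interval. Then $\adj U_J$ has $p_l\adj U_I$ as a submatrix, so $T(U_J)\supseteq p_lT(U_I)$. By (b), $U_J$ is full as soon as $T(U_J)$ covers $p_l$.

Start from $I=\{3\}$ and add the indices $2,4,1,5,6,\dots$ in this order. At each step~\eqref{adjblock} gives the following subspace of $T(U_J)$.
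\[
\begin{array}{c|c|c|c}
J&\text{block}&\text{subspace of }T(U_J)&\text{to be covered}\\ \hline
[2,3]&(2,3)&\ell'\,VX_2Y_3&p_2\\
{[2,4]}&(2,4)&\ell\ell'b_3\,VX_2Y_4&p_4\\
{[1,4]}&(1,4)&\ell^2\ell'b_2b_3\,VX_1Y_4&p_1\\
{[1,l]},\ l\ge5&(4,l)&p_1p_2p_3(\ell')^{l-4}\,VX_4&\ell
\end{array}
\]
In every row the covering holds by Step~2 and (a). Hence $U$ is full.

\emph{Step 4: symmetrization.} Interchange block columns $1$ and $2$ of $U$, and also block columns $3$ and $4$. The result is a full matrix $H+B$, where
\[
H=\diag\left(\begin{bmatrix}\ell\one\one^T&P\\P^\star&0\end{bmatrix},\begin{bmatrix}\ell\one\one^T&Q\\Q^\star&0\end{bmatrix},\ell,\dots,\ell\right)=H^\star
\]
and $B$ is supported on the first block superdiagonal of this coarser partition. The matrix $F_\varepsilon=H+\varepsilon(B+B^\star)$ is structured. With $S=\diag(\varepsilon I,\varepsilon^2I,\varepsilon^3,\dots)$ we have
\[
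SF_\varepsilon S^{-1}=H+B+\varepsilon^2B^\star .
\]
Since fullness is open, $F_\varepsilon$ is full for small $\varepsilon>0$. Lemma~\ref{lem:local} completes the proof.
\end{proof}

A skew-symmetric RMP is singular if $n$ is odd. For $n=2r$ its characteristic polynomial is the square of a Pfaffian. So the lists to consider have the form $2\Lambda'$, in which each point of a multiset $\Lambda'$ of $rD$ points is doubled.

\begin{theorem}\label{thm:skew}
Let $\St$ be the space of skew-symmetric RMPs~\eqref{rmp} of size $n=2r$ with $r\ge\nu$. For every $G\in\St$, we have $\eta^{\St}(G,2\Lambda')<\infty$ if and only if $p_{\Lambda'}\in R_r$. For generic $G\in\St$ there is a $\kappa$ such that $\eta^{\St}(G,2\Lambda')\le\kappa\dist(2\Lambda',\Lambda(G))$ for all such lists sufficiently near $\Lambda(G)$.
\end{theorem}

\begin{proof}
The Pfaffian of $qG$ lies in $V^r\subseteq R_r$. The Pfaffian of $\left[\begin{smallmatrix}0&P\\-P^T&0\end{smallmatrix}\right]$ is $\pm\det P$, so by Theorem~\ref{thm:main} the Pfaffian maps $\St$ onto $R_r$. This proves the first assertion. It also shows that the Pfaffian is a submersion at a generic point. The bound now follows from the implicit function theorem, as in Lemma~\ref{lem:local}.
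\end{proof}

\begin{remark}
Suppose that the weights have real coefficients. The RMPs in $\St$ with real matrices are then Zariski dense in $\St$, so a generic real one is full. Averaging also over complex conjugation in Lemma~\ref{lem:local} extends Theorem~\ref{thm:T} to real $G$, real perturbations, and admissible lists closed under conjugation. This covers real symmetric and real T-even problems.
\end{remark}

\section{Hermitian and related structures}\label{sec:H}

When $\sigma$ is antilinear, no increase in size is needed.

\begin{theorem}\label{thm:herm}
Let $\St$ be the space of Hermitian, skew-Hermitian, $*$-even, $*$-odd or $*$-palindromic RMPs~\eqref{rmp} of size $n\ge\nu$. Then a generic $G\in\St$ satisfies the dichotomy of Definition~\ref{def:dich}. On admissible lists, the requirement $p_\Lambda\in R_n$ consists of exactly $g$ independent real linear conditions.
\end{theorem}

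\begin{proof}
The map $\star$ is an antilinear involution, so its fixed space is a real form of $\Mat_n(V)$. A complex polynomial that vanishes on a real form is zero. By Theorem~\ref{thm:main}, the matrices that are not full lie in a proper complex algebraic subset. Hence some structured matrix is full, and Lemma~\ref{lem:local} applies.

The fixed spaces of $\sigma$ in $R_n=V^n$ and in $\cP_{nD}$ are real forms too. Their real dimensions are $nD+1-g$ and $nD+1$.
\end{proof}

The weights in Example~\ref{ex:sharp} are real, so the bound $D-m+2$ is also sharp for the Hermitian structure.

\begin{example}
In Example~\ref{ex:pal} the weight curve is a plane quartic, so $g=3$ and $\nu=3=n$. The three identities~\eqref{palid} are therefore the only ones. For generic $A$ and Hermitian $E$, a nearby list that is symmetric about the unit circle has a small $*$-palindromic backward error if it satisfies~\eqref{palid}. If it does not, it is not the spectrum of any RMP with these weights.
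\end{example}

\begin{example}
For the structures with a nontrivial linear $\sigma$, admissibility may already imply the conditions. Let $G(z)=A_0+zA_1+z^{-2}E$. The weight curve is a cuspidal cubic with $g=1$ and $\nu=2$. The single condition is that $p_\Lambda$ has no linear term, which reads $\sum_i1/\lambda_i=0$ for nonzero eigenvalues. Every even polynomial satisfies it. Thus almost every list is unattainable, and yet for a generic T-even $G$ of size $n\ge12$ every nearby admissible list has a small T-even backward error.
\end{example}

\section{Fixed versus perturbed weights}\label{sec:w}

We finally ask whether the missing lists can be reached by changing the weights as well. In this section the coefficient matrices are arbitrary, $e_j=\deg q_j\ge1$, and $\deg s_j\le d+e_j$.

\begin{theorem}\label{thm:pos}
Let $q_1,\dots,q_k$ be pairwise coprime with simple zeros, and let $e_j\le d+1$ for all $j$. Put $f_j=qw_j$. Then $g=\sum_j(e_j-1)$ and
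\begin{equation}\label{Rnodes}
R_n=\big\{p\in\cP_{nD}:\ \text{for each $j$, the ratio $p(a)/f_j(a)^n$ is the same at all zeros $a$ of $q_j$}\big\}.
\end{equation}
Let $n\ge g+1$, and allow each $s_j$ to change by a polynomial of degree less than $e_j$. Then every list that avoids the zeros of $q$ is attainable. For generic $G$, every list at a sufficiently small distance $\delta$ from $\Lambda(G)$ is attained by changing the matrices and the numerators by $O(\delta)$.
\end{theorem}

\begin{proof}
Here $D=d+\sum_je_j$. The point $\infty$ is the only point at which the form $q\in\cP_D$ vanishes and $qz^d$ does not. There $qz^{d-1}/(qz^d)$ is a local coordinate, so $f(\infty)$ is smooth.

The zeros of $q_j$ are exactly the preimages of the point $c_j$ at which only the coordinate $f_j$ is nonzero. Let $\cO'$ be the local ring of rational functions that are regular at these zeros and take the same value at all of them. It is a finite extension of $\cO_{C,c_j}$. Its cotangent space is $\C^{e_j}$, given by the first derivatives at the zeros. The functions $z^i/w_j$, $0\le i\le d$, lie in the maximal ideal of $\cO_{C,c_j}$. They span that cotangent space by Lagrange interpolation, because $e_j\le d+1$. By Nakayama's lemma, $\cO_{C,c_j}=\cO'$; see~\cite[Lemma~II.7.4]{Ha}. This proves~\eqref{Rnodes} and the formula for $g$. It also gives $D-m+2=g+1$.

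Let $\Lambda$ avoid the zeros of $q$. By interpolation we can change each $s_j$ so that $f_j(a)^n=p_\Lambda(a)\neq0$ at every zero $a$ of $q_j$. The new weights satisfy the same hypotheses, and $p_\Lambda$ lies in their space~\eqref{Rnodes}. So $\Lambda$ is attained by Theorem~\ref{thm:main}.

For generic $G$, the matrix $qG$ is full and every $E_j$ is nonsingular. Consider the characteristic polynomial as a function of the matrices and the numerators. The image of its differential contains $R_n$, hence all elements of $\cP_{nD}$ divisible by $q$. The value of the characteristic polynomial at a zero $a$ of $q_j$ is $f_j(a)^n\det E_j$, and the numerators change these values independently to first order. The differential is therefore onto $\cP_{nD}$, and we conclude as in Lemma~\ref{lem:local}.
\end{proof}

In particular, the identity in Example~\ref{ex:lorentz} is the only one for $n\ge2$. When one weight has many poles, the number of identities grows quadratically, and the weight has too few parameters to absorb them.

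\begin{theorem}\label{thm:neg}
Let $k=1$ and $w_1=s/q$, where $s$ and $q$ are coprime, $\deg q=e\geq1$ and $\deg s\le d+e$. Then
\[
g=\sum_{i\ge0}\max\{0,\,e-1-id\}.
\]
Suppose that $g\ge2e$, as is the case for $d=1$ and $e\ge5$. Then, for each $n\ge e$, almost no list of $n(d+e)$ points is the spectrum of such an RMP, for any choice of the matrices, of $s$ and of $q$.
\end{theorem}

\begin{proof}
We have $D=d+e$, $D-m+2=e$ and $V^n=\sum_{i=0}^ns^{n-i}q^i\cP_{id}$. Let $n\ge e$, and filter $V^n$ and $\cP_{nD}$ by divisibility by $q^i$, $0\le i\le n$. Both filtrations end in $q^n\cP_{nd}$. For $i<n$, the $i$th quotient for $\cP_{nD}$ is $\C[z]/(q)$.

If $id+1\ge e$, the summand $s^{n-i}q^i\cP_{id}$ fills this quotient. Suppose that $id+1<e$ and that $\sum_ls^{n-l}q^lu_l$, with $u_l\in\cP_{ld}$, is divisible by $q^i$. Then $u_0,\dots,u_{i-1}$ are in turn divisible by $q$, and they vanish because their degrees are less than $e$. So the $i$th quotient for $V^n$ has dimension $id+1$. Summing the deficits gives the codimension of $V^n$, which is $g$ by Theorem~\ref{thm:main}.

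The space $V=\C s+q\cP_d$ depends only on the monic polynomial $q$ and on the class of $s$ modulo $q$, up to scaling. These are $2e-1$ parameters. The union of all the spaces $V^n$ therefore has codimension at least $g-(2e-1)\ge1$ in $\cP_{nD}$.
\end{proof}

\section{Conclusion}

For $n\ge D-m+2$, the spectra of RMPs with fixed weights are restricted by $g$ linear identities and by nothing else. Above the sizes in Table~\ref{tab}, a symmetry structure adds only its own spectral symmetry near a generic problem, with the identities applied to the Pfaffian in the skew-symmetric case. This determines when an accurate list of eigenvalues of such a problem has a small structured backward error in the model of~\cite{PS22}.

Our structured bounds are local, and we have not estimated the constant $\kappa$. We do not know the sharp size in Theorem~\ref{thm:T}. The linear bounds are proved for generic problems, which excludes matrices $E_j$ of low rank, and by Remark~\ref{rem:generic} they cannot hold for all problems. It would be useful to have analogous results with the ranks of the $E_j$ prescribed.

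\end{document}
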